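# Disc Game Frequencies: A Sharp Speed Limit for Cycles of Selection and Learning

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Populations that respond to a game often cycle. In a zero-sum game, the disc game embedding supplies the frequencies of infinitesimal cycles. We show that it also governs cycles of arbitrary amplitude, and does so in games that are not zero-sum. Every periodic orbit of the replicator or Lotka–Volterra equation is strictly slower than the leading disc game of the zero-sum part of the payout, evaluated at the orbit's time-averaged population. This holds for all bounded payouts, with finitely or infinitely many types. In zero-sum games there is no other restriction: every fully mixed equilibrium is the mean of a cycle of every longer least period. The bound extends to a frequency-dependent growth law if and only if that law is concave. If payouts are bounded by one, then every replicator cycle has period greater than $\pi^2$, and every cycle in a single disc game has period greater than $2\sqrt3\,\pi$. Both constants are optimal. The proofs rest on a sharp isoperimetric inequality for the abundance of a single type.

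## 2 Introduction

### 2.1 Time Scales in Evolutionary Game Theory

In a finite zero-sum game with a fully mixed equilibrium, selection does not settle down. The replicator dynamic conserves a relative entropy and is recurrent [2, 14]. Lechon-Alonso et al. [13] explain this behavior by writing the game as a sum of planar disc games [4]. Near an equilibrium, each disc game acts as a harmonic oscillator. Its frequency is an eigenvalue of the payout operator, computed against a reference measure.

That description of time scales is local. At finite amplitude the oscillators couple, and a cycle can run either slower or faster than the linearization at the center it surrounds. Both cases occur among the examples in [13]. The eigenvalues also change with the reference measure, and it is not evident which measure a large orbit selects. So, *which periods can a population cycle have, and do the disc game frequencies determine them?*

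Existing answers are partial. In the classical predator–prey model the period increases with amplitude, so it exceeds the linearized period [19, 21]. Those proofs, and their extensions [20], are planar. Four-strategy zero-sum games were classified recently in [22], which describes the existence of periodic orbits in larger games as largely open. The dual action method [7] produces orbits of prescribed period in finite-dimensional convex Hamiltonian systems, but does not say which periods are impossible.

The standard lower bound is Yorke's, $T\ge 2\pi/L$, where $L$ is a Lipschitz constant valid along the whole orbit [23]. It has been extended to evolution equations [18], and can be sharpened for individual polynomial systems by semidefinite programming [15]. Other speed limits for populations bound instantaneous rates [1], or the lengths of cycles of equilibria [6]. We know of no earlier result that bounds the periods of large cycles with many types using only data at an equilibrium.

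### 2.2 Game Formalism

Let $\Omega$ be a $\sigma$-finite measure space of types, with measure $dx$. Finite games use counting measure. Type $x$ receives a payout $a(x,x')$ against $x'$, together with a baseline $b(x)$. Both are bounded and measurable. The **zero-sum part** of the game is
$$f(x,x')=\tfrac12\big(a(x,x')-a(x',x)\big),$$
and the game is zero-sum if $a=f$. Write $A[p](x)=\int a(x,x')p(x')\,dx'$, and define $F[p]$ likewise from $f$.

A **growth law** is a $C^2$ function $g:(0,\infty)\to(0,\infty)$ with $g'>0$ and $g(q)\le Cq$ for some $C$. Set $h(q)=\int_1^q ds/g(s)$. The population density $p$ obeys
$$\partial_t p=g(p)\big(b+A[p]-c\big),\qquad\text{equivalently}\qquad \partial_t h(p)=b+A[p]-c. \tag{1}$$
We treat two models at once.

1. In the **free** model, $c=0$. This covers all Lotka–Volterra systems, where $g(q)=q$. It also covers the zero-sum replicator equation and the frequency-dependent and metapopulation dynamics of [13].
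2. In the **regulated** model, $\Omega$ is divided into finitely many populations $\Omega_i$. On $\Omega_i$, $c=c_i(t)$ is the $g(p)$-weighted average of $b+A[p]$, so each population keeps its mass. With $g(q)=q$, this is the replicator equation for symmetric, bimatrix and network games.

Solutions are measurable, positive, $C^1$ in $t$, and dominated by an integrable function of $x$ on bounded time intervals. Positivity is no restriction, since absent types can be removed from $\Omega$.

An **equilibrium** is a constant solution, so is fully mixed. A **cycle** is a nonconstant periodic solution. The **mean** of a cycle of period $T$ is
$$\mu(x)=\frac1T\int_0^T p(x,t)\,dt.$$
Averaging the second form of (1) gives the classical fact that $\mu$ is an equilibrium [10].

### 2.3 Objectives

We seek the pairs $(\mu,T)$ that occur as the mean and period of a cycle. Section 3 defines the relevant frequency $\omega$ and proves the inequality on which the paper rests. Section 4.1 shows that
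$$T\,\omega\big(g(\mu)\big)>2\pi$$
is necessary in every game when $g$ is concave. Section 4.2 shows that it is sufficient in zero-sum games. Section 4.3 derives optimal numerical constants. Section 4.4 shows that concavity is needed, and extends the bound to trajectories that return only approximately. Longer proofs are in the Appendix.

## 3 Constructing a Speed Limit

### 3.1 The Leading Disc Game Frequency

Identify the plane with $\mathbb C$, so that the disc game payout is $\operatorname{disc}(z,z')=\operatorname{Im}(\bar z z')$. Let $\nu$ be a positive integrable density, also regarded as a measure. In the free model, every $Z\in L^2(\nu;\mathbb C)$ is called **admissible**. In the regulated model, $Z$ is admissible if $\int_{\Omega_i}Z\,d\nu=0$ for every $i$.

> **Definition: [Leading Frequency]** Let
> $$\mathcal Q_\nu[Z]=\iint f(x,x')\operatorname{disc}\big(Z(x),Z(x')\big)\,d\nu(x)\,d\nu(x').$$
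> Then $\omega(\nu)$ is the supremum of $\mathcal Q_\nu[Z]$ over admissible $Z$ with $\|Z\|_\nu\le1$.

Write $F_\nu[Z]=F[\nu Z]$, and let $\Pi$ be the orthogonal projection onto the admissible functions. On those functions, $\mathcal Q_\nu$ is the quadratic form of the compact self-adjoint operator $-i\Pi F_\nu\Pi$. Complex conjugation reverses its spectrum, so $\omega(\nu)=\|\Pi F_\nu\Pi\|$. If $\omega(\nu)>0$, then the top eigenspace is finite-dimensional. It consists of bounded functions because $f$ is bounded.

In the free model, $\omega(\nu)$ is the eigenvalue $\omega_1$ of the first disc game in [13], for the reference measure $\nu$. In the regulated model, the transitive part of $f$ is removed first. For a zero-sum game, linearizing (1) at an equilibrium $\mu$ gives $\partial_tZ=\Pi F_\nu Z$ with $\nu=g(\mu)$. Then $\omega(g(\mu))$ is the highest frequency of small oscillations about $\mu$.

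### 3.2 An Inequality for a Single Type

Let $\langle\cdot\rangle$ denote the average over $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$. We begin with a weighted form of Hurwitz's proof of the isoperimetric inequality [11].

> **Lemma 1: [Weighted Isoperimetry]** Let $\gamma:\mathbb T\to\mathbb C$ be $C^1$, and let $w>0$ be continuous. Then
> $$\langle\operatorname{disc}(\gamma,\gamma')\rangle\le\langle w\rangle\,\big\langle|\gamma'|^2/w\big\rangle .$$
> Equality requires $\gamma=c_0+c_1e^{i\theta}$, where $\theta(t)=\int_0^t w/\langle w\rangle$.

**Proof:** The map $\theta$ is a diffeomorphism of $\mathbb T$. Expand $\gamma=\sum_k c_ke^{ik\theta}$. After changing variables to $\theta$, the left side is $\sum k|c_k|^2$ and the right side is $\sum k^2|c_k|^2$. $\square$

For a real function $p=\sum_k p_ke^{ikt}$, let $\tilde p=-i\sum_k\operatorname{sgn}(k)\,p_ke^{ikt}$ be its conjugate function. Conjugation delays each harmonic by a quarter of that harmonic's period. Note that $\operatorname{Var}(p)=\langle\tilde p^2\rangle=2\sum_{k\ge1}|p_k|^2$.

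> **Lemma 2: [Growth Controls Variance]** Let $g$ be a concave growth law, and let $p:\mathbb T\to(0,\infty)$ be Lipschitz with mean $p_0$. Then
> $$\frac{\operatorname{Var}(p)}{g(p_0)}\le-\big\langle\tilde p\;\partial_th(p)\big\rangle. \tag{2}$$
> If equality holds, then there is a $\beta\in\mathbb C$ with $p_k=\beta^k g(p_0)/g'(p_0)$ for all $k\ge1$.

**Proof:** Let $\Phi(z)=p_0+2\sum_{k\ge1}p_kz^k$. For $s>0$, consider the closed curve
$$\gamma_s(t)=\Phi(e^{-s+it})=P+i\tilde P .$$
Here $P$ is the Poisson integral of $p$, so it is positive and has mean $p_0$. The Cauchy–Riemann equations read $\partial_sP=-\partial_t\tilde P$ and $\partial_s\tilde P=\partial_tP$. Define
$$V(s)=\operatorname{Var}(P),\qquad I(s)=-\langle\tilde P\,\partial_th(P)\rangle=\langle h(P)\,\partial_t\tilde P\rangle .$$
Differentiating in $s$ and integrating by parts in $t$ gives
$$-V'(s)=2\langle P\,\partial_t\tilde P\rangle=\langle\operatorname{disc}(\gamma_s,\partial_t\gamma_s)\rangle,$$
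$$-I'(s)=\Big\langle\frac{(\partial_t\tilde P)^2}{g(P)}\Big\rangle-\langle h(P)\,\partial_t^2P\rangle=\Big\langle\frac{|\partial_t\gamma_s|^2}{g(P)}\Big\rangle .$$
Apply Lemma 1 with $w=g(P)$, and then Jensen's inequality:
$$-V'(s)\le\langle g(P)\rangle\,\big(-I'(s)\big)\le g(p_0)\,\big(-I'(s)\big). \tag{3}$$

Both $V$ and $I$ vanish as $s\to\infty$. As $s\to0$, $P\to p$ uniformly, while $\tilde P\to\tilde p$ and $\partial_tP\to\partial_tp$ in $L^2$. Integrating (3) over $s>0$ proves (2). The equality case is treated in Appendix 6.1. $\square$

**Remark:** Interpolation along a semigroup follows Bakry and Émery [3]. We have not found (2) in print, but two of its consequences for $g(q)=q$ and $p_0=1$ are known. Cauchy–Schwarz gives $\operatorname{Var}(p)\le\langle(\partial_t\log p)^2\rangle$, which is an inequality of Exner, Harrell and Loss [9] after a change of variables. Applying (2) to $P$ and integrating in $s$ gives $\sum_{k\ge1}|p_k|^2/k\le\langle p\log p\rangle$, the entropy form of the Lebedev–Milin inequality [12]. We need the stronger form (2), because pairing with $\tilde p$ is what cancels the symmetric part of a game. $\square$

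## 4 Cycles of Arbitrary Amplitude

### 4.1 The Speed Limit

> **Theorem 1: [No Cycle Outruns the Leading Disc Game]** Let $g$ be a concave growth law. In any game, free or regulated, a cycle with period $T$ and mean $\mu$ satisfies
> $$T\,\omega\big(g(\mu)\big)>2\pi .$$

**Proof:** Put $\lambda=T/2\pi$, $\nu=g(\mu)$ and $\omega=\omega(\nu)$. Rescale time so that the period is $2\pi$ and
$$\partial_th(p)=\lambda\big(b+A[p]-c\big).$$
Let $p_k(x)$ and $\tilde p(x,\cdot)$ be the Fourier coefficients and the conjugate of $p(x,\cdot)$. Put $Z_k=p_k/\nu$.

Apply Lemma 2 to each type and integrate over $\Omega$:
$$2\sum_{k\ge1}\|Z_k\|_\nu^2\le-\lambda\int\big\langle\tilde p\,(b+A[p]-c)\big\rangle\,dx. \tag{4}$$
The factor $b+A[p]-c$ is bounded, and $\langle\tilde p^2\rangle^{1/2}\le\max_tp$ is integrable. So both sides are finite and Fubini's theorem applies.

The baseline contributes nothing to (4), since $\langle\tilde p\rangle=0$. In the regulated model the masses are constant, so $\int_{\Omega_i}p_k\,dx=0$ for $k\ne0$. Hence $c$ contributes nothing, and each $Z_k$ is admissible. For the remaining term, Parseval's identity gives
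$$-\big\langle\tilde p(x,\cdot)\,p(x',\cdot)\big\rangle=2\sum_{k\ge1}\operatorname{disc}\big(p_k(x),p_k(x')\big).$$
This kernel is skew-symmetric in $(x,x')$, so integrating it against $a$ is the same as integrating it against $f$. Therefore
$$\sum_{k\ge1}\|Z_k\|_\nu^2\le\lambda\sum_{k\ge1}\mathcal Q_\nu[Z_k]\le\lambda\omega\sum_{k\ge1}\|Z_k\|_\nu^2. \tag{5}$$
The cycle is nonconstant, so $\lambda\omega\ge1$.

Suppose that $\lambda\omega=1$. Then every $Z_k$ lies in the top eigenspace $\mathcal E$, and (2) is an equality for almost every type. Thus $Z_k=\beta^k/g'(\mu)$, where $\beta=g'(\mu)Z_1$. Since $\mathcal E$ is finite-dimensional, $\beta$ satisfies a nontrivial polynomial equation. So it takes finitely many values outside a null set.

Some value $\beta_0\ne0$ is taken on a set $S$ of positive measure. Choose a polynomial $R$ that equals $1$ at $\beta_0$ and vanishes at $0$ and at the other values. Then $R(\beta)/g'(\mu)=\mathbf 1_S/g'(\mu)$ is a nonzero real element of $\mathcal E$. But $\mathcal Q_\nu$ vanishes on real functions, while $\omega>0$. This is a contradiction. $\square$

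**Remark:** No conservation law was used, so the theorem applies to limit cycles in variable-sum games. Such games have no disc game embedding. Even so, the leading disc game of their zero-sum part bounds the frequency of every cycle. $\square$

**Remark:** The reference measure must be built from the mean. Consider the replicator equation in one disc game, with mass $1-\delta$ at the origin and mass $\delta$ spread uniformly on the unit circle. This equilibrium has frequency $\delta/2$. Its exponential tilt by a vector of length $R$ rotates rigidly [13, Lemma 18], with frequency $\delta I_1(R)/(RN)$. Here $I_0,I_1$ are modified Bessel functions and $N=1-\delta+\delta I_0(R)$. For small $\delta$, this cycle is faster than the center it surrounds. Its mean, however, places more mass on the circle, and has frequency $\delta I_0(R)/(2N)$, which is larger still. $\square$

**Remark:** Strictness uses compactness. On the circle, the singular payout $\cot((x-x')/2)$ has all of its disc game frequencies equal to one at the uniform equilibrium. Its replicator equation is the Constantin–Lax–Majda vorticity model [8]. There, Poisson kernels of every amplitude travel with period exactly $2\pi$. $\square$

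> **Corollary 1.1: [Lotka–Volterra Cycles]** Let a positive cycle of $\dot p_j=p_j\big(b_j+\sum_ka_{jk}p_k\big)$ have period $T$. Let $J$ be the Jacobian at its mean. Then, for every positive diagonal matrix $D$,
> $$\frac{2\pi}{T}<\frac12\big\|D^{-1}JD-(D^{-1}JD)^{\intercal}\big\|_2 .$$

**Proof:** Here $J=\operatorname{diag}(\mu)A$, and Theorem 1 is the case $D=\operatorname{diag}(\mu)^{1/2}$. The change of units $p=Ep'$, with $E$ positive and diagonal, replaces $A$ by $AE$ and $\mu$ by $E^{-1}\mu$. Applying Theorem 1 in the new units gives the case $D=(E\operatorname{diag}(\mu))^{1/2}$. $\square$

By Bendixson's inequality [5], the same quantity bounds the imaginary parts of the eigenvalues of $J$. The corollary extends that linear bound to all periodic orbits.

### 4.2 Every Slower Period Occurs

> **Theorem 2: [Prescribed Mean and Period]** Let $g$ be a concave growth law, and let the game be zero-sum, free or regulated. If $\mu$ is an equilibrium and $T\,\omega(g(\mu))>2\pi$, then there is a cycle with mean $\mu$ and least period $T$.

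**Proof Outline:** We minimize a dual action, as in Clarke and Ekeland [7], over periodic populations constrained to have mean $\mu$. The multiplier for this constraint does not depend on time, so it drops out of the equation of motion. When $T\omega>2\pi$, the leading disc game supplies a competitor with negative action. The time dilation argument of [7] then shows that $T$ is the least period. See Appendix 6.2. $\square$

Theorems 1 and 2 together answer our question for zero-sum games of any rank.

> **Corollary 2.1: [The Periods of a Zero-Sum Game]** In a zero-sum game with a concave growth law, $(\mu,T)$ is the mean and least period of a cycle if and only if $\mu$ is an equilibrium and $T\,\omega(g(\mu))>2\pi$.

For example, suppose that a zero-sum replicator dynamic has a unique fully mixed equilibrium, with leading frequency $\omega_1>0$. Then the least periods of its fully mixed cycles are exactly the numbers in $(2\pi/\omega_1,\infty)$.

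### 4.3 Universal Constants

Theorem 1 requires the mean of the cycle. We next remove that dependence. For $n\ge3$, let
$$\tau_n=2\pi n\tan\frac{\pi}{2n}.$$
This sequence decreases from $\tau_3=2\sqrt3\,\pi\approx10.88$ to $\pi^2\approx9.87$.

> **Theorem 3: [The Fastest Games]** Consider the replicator equation for one regulated population of mass one. Suppose that $|f|\le1$, as holds whenever $|a|\le1$.
> 1. Every cycle has $T>\pi^2$. The constant is optimal.
> 2. With at most $n$ types, every cycle has $T>\tau_n$. This constant is optimal if and only if $n$ is not a power of two. For odd $n$, the cyclic tournament, in which each type beats the next $(n-1)/2$, has cycles of every least period above $\tau_n$.
> 3. If $f$ is a sum of $r/2$ disc games with bounded coordinates, then every cycle has $T>\tau_{2r-1}$. For a single disc game the constant $\tau_3$ is optimal, as rock–paper–scissors shows.

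**Proof Outline:** If $Z$ takes $n$ values, then $\mathcal Q_\mu[Z]$ is at most twice the area of a polygon with $2n$ sides and perimeter at most $2\|Z\|_\mu$. The regular polygon is extremal. It is compatible with $\int Z\,d\mu=0$ exactly when $n$ has an odd prime factor. See Appendix 6.3. $\square$

For uniform $\mu$, the eigenvalue estimate behind part 2 is Pick's [16]. Powers of two are exceptional for the same reason as in Reinhardt's problem on polygons of given diameter [17].

### 4.4 Generalization

#### 4.4.1 Growth Laws That Are Not Concave

Two nonlinear growth laws are proposed in [13]. The saturating law $q/(1+q)$ is concave, so Corollary 2.1 applies to it. The Allee law $q^2/(1+q)$ is convex. The speed limit separates them.

> **Theorem 4: [Concavity Is Necessary]** Let $g$ be a growth law that is not concave. Then there is a sum of two disc games with a cycle satisfying $T\,\omega(g(\mu))<2\pi$. The cycle solves both the free and the regulated model.

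**Proof Outline:** We choose a small traveling wave near a density at which $g''>0$, then solve for the game that sustains it. A suitable second harmonic makes both disc games slower than the wave. See Appendix 6.4. $\square$

So the standard replicator equation, whose growth law is linear, lies on the boundary of the class of dynamics that obey the speed limit.

#### 4.4.2 Approximate Returns

Recurrent trajectories need not close. The bound is stable, so it also limits their return times.

> **Theorem 5: [No Early Recurrence]** Let $p$ have mass one and solve the zero-sum replicator equation $\partial_tp=pF[p]$ on $[0,T]$. Let $\mu$ be its average over that interval, and set
> $$\varepsilon=\sup_x\Big|\log\frac{p(x,T)}{p(x,0)}\Big|,\qquad d=\max_{0\le t\le T}\Big\|\log\frac{p(\cdot,t)}{p(\cdot,0)}\Big\|_\mu .$$
> If $d>\varepsilon$, then, with $\omega$ as in the free model,
> $$T\,\omega(\mu)\ge2\pi e^{-\varepsilon}\Big(1-\frac{\varepsilon}{d}\Big).$$
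> In particular, $T\ge\pi^2e^{-\varepsilon}(1-\varepsilon/d)$ when $|f|\le1$.

**Proof Outline:** Remove an exponential trend from each type to make it periodic, then apply Lemma 2. See Appendix 6.5. $\square$

## 5 Conclusions

We have shown that the leading disc game frequency carries global information once the reference measure is built from the time-averaged population. First, it bounds the frequency of every cycle in every bounded pairwise game. Second, in zero-sum games it determines exactly which means and periods occur. Third, these conclusions hold precisely for concave growth laws.

Two constants remain undetermined. For rank $r\ge4$, Theorem 3 places the optimal constant in $[\tau_{2r-1},\tau_{r+1}]$, since the cyclic tournament on $r+1$ types has rank at most $r$. When the number of types is a power of two, we have shown only that the optimal constant exceeds $\tau_n$.

## 6 Appendix

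### 6.1 Equality in Lemma 2

If $p$ is constant, take $\beta=0$. Otherwise $-I'(s)>0$, and equality in (2) forces equality throughout (3) for every $s>0$. Fix one such $s$, and put $\kappa=g'(p_0)$. Equality in Jensen's inequality gives
$$g(P)=g(p_0)+\kappa(P-p_0).$$
Equality in Lemma 1 gives $\gamma_s=c_0+c_1e^{i\theta}$ with $c_1\neq0$. In particular, $|\partial_t\gamma_s|$ is proportional to $g(P)$.

The function $(\Phi(e^{-s}z)-c_0)/c_1$ is holomorphic near the closed unit disc. On the unit circle it has modulus one and winding number one. It is therefore a Blaschke product of degree one. So $\Phi$ is fractional linear, and
$$\Phi(z)=p_0+\frac{2p_1z}{1-\beta z}$$
for some $\beta$.

On $|z|=e^{-s}$ we have $|\partial_t\gamma_s|=2|p_1z|/|1-\beta z|^2$. Hence $g(P)|1-\beta z|^2$ is constant on that circle. Expanding it,
$$g(P)|1-\beta z|^2=\text{constant}+2\operatorname{Re}\big[(\kappa p_1-g(p_0)\beta)z\big].$$
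Thus $p_1=g(p_0)\beta/\kappa$, and $p_k=p_1\beta^{k-1}=g(p_0)\beta^k/\kappa$. $\square$

### 6.2 Proof of Theorem 2

Put $\lambda=T/2\pi$, $\nu=g(\mu)$ and $\omega=\omega(\nu)$, so that $\lambda\omega>1$. Since $g(q)\le Cq$,
$$|\log(q/q')|\le C\,|h(q)-h(q')|. \tag{6}$$
In particular, $h$ maps $(0,\infty)$ onto $\mathbb R$.

Set $K=2\pi\lambda\|f\|_\infty\int\mu\,dx$ and $M=e^{6CK}>1$. Let $\mathcal C$ be the set of measurable $p$ on $\Omega\times\mathbb T$ that satisfy, almost everywhere,
$$\mu/M\le p\le M\mu,\qquad\langle p\rangle=\mu,$$
and, in the regulated model, $\int_{\Omega_i}p\,dx=\int_{\Omega_i}\mu\,dx$ for all $i$.

Let $\sigma$ be the odd periodic function equal to $\pi-t$ on $(0,2\pi)$. Its Fourier coefficients are $1/(ik)$ for $k\ne0$. For $p\in\mathcal C$, define
$$W_p(x,t)=\frac{\lambda}{2\pi}\int_\Omega\int_{\mathbb T}f(x,x')\,\sigma(t-t')\,\big(p(x',t')-\mu(x')\big)\,dt'\,dx'.$$
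Then $|W_p|\le K$. Moreover, $W_p$ is Lipschitz in $t$ uniformly in $x$, with $\partial_tW_p=\lambda F[p-\mu]$. The kernel $f(x,x')\sigma(t-t')$ is bounded and symmetric.

Let $B(q,q')=\int_{q'}^q(h(s)-h(q'))\,ds$, which is positive unless $q=q'$. The dual action is $\mathcal A=\mathcal B-\mathcal W$, where
$$\mathcal B[p]=\int\langle B(p,\mu)\rangle\,dx,\qquad \mathcal W[p]=\frac12\int\langle(p-\mu)W_p\rangle\,dx=\lambda\sum_{k\ge1}\frac1k\,\mathcal Q_\nu[p_k/\nu]. \tag{7}$$
The last equality is Parseval's identity.

**Step 1: Balancing.** Suppose that $|W|\le K$ and that $W$ is $L$-Lipschitz in $t$. We claim that
$$p^\sharp=h^{-1}\big(h(\mu)+W+\alpha(x)+\eta_i(t)\big),\qquad x\in\Omega_i, \tag{8}$$
lies in $\mathcal C$ for some bounded $\alpha$ and Lipschitz $\eta_i$, with $\eta=0$ in the free model. This is a nonlinear version of Sinkhorn scaling.

Work in one population. Given a continuous $\eta$, let $\alpha(x)$ be the unique number for which $\langle p^\sharp(x,\cdot)\rangle=\mu(x)$. By monotonicity, $\alpha$ is measurable and $|\alpha|\le\|W+\eta\|_\infty$. Taking $\eta=0$ and using (6) settles the free model.

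In the regulated model, keep this $\alpha$. Let $\eta^+(t)$ be the unique value that, in place of $\eta(t)$, gives the population the correct mass at time $t$. The integrals involved are finite by (6). Monotonicity shows that the maps $\eta\mapsto\alpha\mapsto\eta^+$ are nonexpansive in the supremum norm, and that
$$|\eta^+(t)-\eta^+(t')|\le\sup_x|W(x,t)-W(x,t')|\le\min\{2K,\,L|t-t'|\}.$$

So $\eta\mapsto\eta^+-\eta^+(0)$ is a continuous self-map of the compact convex set of $L$-Lipschitz functions on $\mathbb T$ bounded by $2K$. By Schauder's theorem it has a fixed point, at which $\eta^+-\eta$ is constant. The functions (8) built from $(\alpha,\eta)$ and $(\alpha,\eta^+)$ have the same integral over $\Omega_i\times\mathbb T$. Hence that constant is zero, and both constraints hold. Finally $|W+\alpha+\eta|\le6K$, so $p^\sharp\in\mathcal C$ by (6).

**Step 2: A minimizer exists.** The set $\{p/\mu:p\in\mathcal C\}$ is bounded, closed and convex in $L^2(\mu\,dx\,dt)$, so it is weakly compact. The functional $\mathcal B$ is convex, and is lower semicontinuous by Fatou's lemma. So it is weakly lower semicontinuous. The functional $\mathcal W$ is a Hilbert–Schmidt quadratic form in $p/\mu-1$, so it is weakly sequentially continuous. Hence $\mathcal A$ has a minimizer $p\in\mathcal C$, with $\mathcal A[p]\le\mathcal A[\mu]=0$.

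**Step 3: The minimizer is a solution.** Apply Step 1 with $W=W_p$. Pointwise,
$$B(p,\mu)=B(p^\sharp,\mu)+(W_p+\alpha+\eta)(p-p^\sharp)+B(p,p^\sharp).$$
The constraints imply that $\alpha+\eta$ integrates to zero against $p-p^\sharp$. Using the convexity of $\mathcal B$ and the symmetry of the kernel, for $0<s<1$,
$$\mathcal A[p+s(p^\sharp-p)]\le\mathcal A[p]-s\int\langle B(p,p^\sharp)\rangle\,dx+O(s^2).$$
Minimality forces $p=p^\sharp$ almost everywhere. We take (8) as the representative of $p$.

Now $p$ is continuous in $t$ and dominated by $M\mu$, so $W_p$ is $C^1$ in $t$. Each $\eta_i$ is $C^1$ by the implicit function theorem applied to the mass constraint, whose derivative in $\eta_i$ is $\int_{\Omega_i}g(p)\,dx>0$. Differentiating (8),
$$\partial_th(p)=\lambda F[p-\mu]+\eta_i'(t).$$
Since $\mu$ is an equilibrium, $b+F[\mu]$ vanishes in the free model and is constant on each population in the regulated model. In the latter case, conservation of mass identifies the remaining function of time with $c_i$. So $p$ solves (1) after time is rescaled by $\lambda$. It has period $T$ and mean $\mu$.

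**Step 4: The minimizer is nonconstant.** Let $Z$ be a bounded admissible function with $\|Z\|_\nu=1$ and $\mathcal Q_\nu[Z]=\omega$. Put $\xi=2\varepsilon\nu\operatorname{Re}(Ze^{it})$. Then $|\xi|\le\delta\mu$ with $\delta=2\varepsilon C\|Z\|_\infty$, so $\mu+\xi\in\mathcal C$ for small $\varepsilon$.

Since $g$ is positive, increasing and concave, $g(q)\ge(1-\delta)\nu$ whenever $q\ge(1-\delta)\mu$. Hence $B(\mu+\xi,\mu)\le\xi^2/(2(1-\delta)\nu)$. By (7),
$$\mathcal A[\mu+\xi]\le\varepsilon^2\Big(\frac1{1-\delta}-\lambda\omega\Big)<0$$
for small $\varepsilon$. Thus $\mathcal A[p]<0$. It follows that $p$ is nonconstant and $\mathcal W[p]>0$.

**Step 5: The period is least.** Suppose that $p$ has period $2\pi/m$ for an integer $m\ge2$. Then $p(x,t/m)$ lies in $\mathcal C$ and has the same value of $\mathcal B$. By (7), its value of $\mathcal W$ is $m\mathcal W[p]>\mathcal W[p]$. This contradicts minimality. $\square$

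### 6.3 Proof of Theorem 3

For $z_1,\dots,z_n\in\mathbb C$, the Minkowski sum of the segments $[0,z_j]$ is a polygon with at most $2n$ sides. Its area is $\frac12\sum_{j,k}|\operatorname{disc}(z_j,z_k)|$ and its perimeter is $2\sum_j|z_j|$. Among polygons with at most $2n$ sides and a given perimeter, the regular $2n$-gon alone has the greatest area. Therefore
$$\sum_{j,k}|\operatorname{disc}(z_j,z_k)|\le\frac1n\cot\frac{\pi}{2n}\,\Big(\sum_j|z_j|\Big)^2=\frac{2\pi}{\tau_n}\Big(\sum_j|z_j|\Big)^2. \tag{9}$$
Unless all $z_j$ vanish, equality holds exactly when the numbers $\pm z_j$ are a common multiple of the $2n$-th roots of unity.

**Lower bounds in parts 1 and 2.** Suppose that $Z$ takes values $Z_1,\dots,Z_n$ on sets of $\mu$-mass $\mu_1,\dots,\mu_n$. Put $z_j=\mu_jZ_j$. The total mass is at most one, so $\sum|z_j|\le\|Z\|_\mu$. Since $|f|\le1$, (9) gives
$$\mathcal Q_\mu[Z]\le\frac{2\pi}{\tau_n}\|Z\|_\mu^2. \tag{10}$$
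Thus $\omega(\mu)\le2\pi/\tau_n$ when there are at most $n$ types. Simple functions are dense and $\tau_n>\pi^2$, so $\omega(\mu)\le2/\pi$ in general. Admissibility was not used, so this holds in both models. Theorem 1 gives the bounds on $T$.

**Optimality.** Let $\zeta=e^{i\pi/n}$. Suppose that $n=km$ with $m\ge3$ odd. Take as types the $n$ points
$$\zeta^{\,j+2kl},\qquad 0\le j<k,\quad 0\le l<m.$$
They form $k$ regular $m$-gons, so they sum to zero. Their exponents are distinct modulo $n$. So, together with their negatives, they are all the $2n$-th roots of unity.

Let $\mu$ be uniform, let $a=f=\operatorname{sgn}\operatorname{disc}$, and let $b=-F[\mu]$. Then $\mu$ is an equilibrium. The function $Z(x)=x$ is admissible and gives equality in (10). By Theorem 2, every $T>\tau_n$ is a least period. For odd $n$ take $k=1$, which gives the cyclic tournament with $b=0$. Letting $n\to\infty$ shows that $\pi^2$ is optimal.

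Now let $n$ be a power of two. An admissible $Z$ has $\sum z_j=0$. Equality in (9) would then give $\sum_{j=0}^{n-1}\pm\zeta^j=0$, which is impossible because $\zeta$ has minimal polynomial $X^n+1$. The set $\{\sum z_j=0,\ \sum|z_j|=1\}$ is compact, so (9) holds on it with a strictly smaller constant. Hence $\tau_n$ is not optimal.

**Part 3.** Since a cycle exists, $F_\mu\ne0$. Let $Z$ be a unit eigenfunction of $-iF_\mu$ for its top eigenvalue, so that $\mathcal Q_\mu[Z]\ge\omega(\mu)$. Its real and imaginary parts $e_1,e_2$ are linearly independent and lie in the span of the embedding coordinates. Extend them to a basis $e_1,\dots,e_{r'}$ of that span, with $r'\le r$.

The payout $f$ is a combination of the products $e_j(x)e_k(x')$. So $\mathcal Q_\mu[Z]$ and $\|Z\|_\mu$ depend on $\mu$ only through the integrals of $e_1e_j$ and $e_2e_j$. There are at most $2r-1$ distinct such integrals.

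By Carathéodory's theorem, some finitely supported probability measure has the same integrals. Among nonnegative measures on its support with those integrals, minimize the total mass. A basic optimal solution of this linear program has at most $2r-1$ atoms and mass at most one. Applying (10) to that measure gives $\omega(\mu)\le2\pi/\tau_{2r-1}$, and Theorem 1 applies. Rock–paper–scissors has rank two and is the cyclic tournament with $n=3$. $\square$

### 6.4 Proof of Theorem 4

Choose $q_0$ with $g''(q_0)>0$. Write $g_0,g_1,g_2$ for the values of $g,g',g''$ there. Fix $s\in(0,1)$ with $(1-s)g_1^2<g_0g_2$. Define
$$u(t)=u_1\cos t+u_2\cos2t,\qquad u_1=\varepsilon,\quad u_2=\tfrac14sg_1\varepsilon^2,$$
$$\rho(t)=h^{-1}\big(h(q_0)+u(t)\big)=\rho_0+\sum_{k\ge1}\rho_k\cos kt .$$
Since $(h^{-1})'=g\circ h^{-1}$, Taylor's theorem gives
$$\rho=q_0+g_0\Big(u+\tfrac12g_1u^2+\tfrac16(g_1^2+g_0g_2)u^3\Big)+o(\varepsilon^3).$$
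Collecting harmonics,
$$\begin{aligned}
g(\rho_0)&=g_0\big(1+\tfrac14g_1^2\varepsilon^2\big)+o(\varepsilon^2),\\
\rho_1&=g_0\varepsilon\Big(1+\tfrac18\big((1+s)g_1^2+g_0g_2\big)\varepsilon^2\Big)+o(\varepsilon^3),\\
\rho_2&=\tfrac14(1+s)g_0g_1\varepsilon^2+o(\varepsilon^2).
\end{aligned}$$

Let $\Omega=\mathbb T$ with normalized Lebesgue measure, let $b=0$, and let
$$a(x,x')=f(x,x')=2\sum_{k=1}^2f_k\sin k(x-x'),\qquad f_k=\frac{ku_k}{\rho_k}.$$
This is a sum of two disc games. The wave $p(x,t)=\rho(x-t)$ satisfies
$$\partial_th(p)=\sum_{k=1}^2ku_k\sin k(x-t)=F[p].$$
Its mass is constant, so it solves both models. Its period is $2\pi$ and its mean is the constant $\rho_0$.

The nonzero eigenvalues of $F_{g(\rho_0)}$ are $\pm ig(\rho_0)f_k$ for $k=1,2$, and
$$g(\rho_0)f_1=1-\tfrac18\big(g_0g_2-(1-s)g_1^2\big)\varepsilon^2+o(\varepsilon^2),\qquad g(\rho_0)f_2=\frac{2s}{1+s}+o(1).$$
Both lie in $(0,1)$ for small $\varepsilon>0$. Hence $T\omega<2\pi$. $\square$

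### 6.5 Proof of Theorem 5

Rescale the interval to $[0,2\pi]$, and put $\lambda=T/2\pi$ and $\omega=\omega(\mu)$. Define
$$\ell(x,t)=\frac{t-\pi}{2\pi}\log\frac{p(x,2\pi)}{p(x,0)},\qquad\hat p=pe^{-\ell}.$$
Then $|\ell|\le\varepsilon/2$ and $\langle\ell^2\rangle^{1/2}\le\varepsilon/\sqrt{12}\le\varepsilon/\pi$. Each $\hat p(x,\cdot)$ extends to a periodic Lipschitz function. Its growth rate is
$$v=\partial_t\log\hat p=\partial_t\log p-\langle\partial_t\log p\rangle=\lambda F[p-\mu].$$
Write $S^2=\int\langle v^2\rangle\,d\mu$ and $\operatorname{cv}(p)=\operatorname{Var}(p)^{1/2}/\langle p\rangle$. Since $\omega=\|F_\mu\|$,
$$S\le\lambda\omega\,\|\operatorname{cv}(p)\|_\mu .$$

Lemma 2 and Cauchy–Schwarz give $\operatorname{cv}(\hat p)\le\langle v^2\rangle^{1/2}$ for each type. To compare $\operatorname{cv}(p)$ with $\operatorname{cv}(\hat p)$, scale that type so that $\langle\hat p\rangle=1$. Then $\langle p\rangle\ge e^{-\varepsilon/2}$, and
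$$|p-1|=\big|e^{\ell}(\hat p-1)+(e^\ell-1)\big|\le e^{\varepsilon/2}\big(|\hat p-1|+|\ell|\big).$$
Therefore $\operatorname{cv}(p)\le e^\varepsilon(\operatorname{cv}(\hat p)+\varepsilon/\pi)$, and
$$S\le\lambda\omega e^{\varepsilon}\,(S+\varepsilon/\pi). \tag{11}$$

Since $\log\hat p$ is periodic, it differs from its initial value by at most $\frac12\int_0^{2\pi}|v|\,dt\le\pi\langle v^2\rangle^{1/2}$. Hence $d\le\pi S+\varepsilon$, and in particular $S>0$. Combining this with (11),
$$\lambda\omega e^\varepsilon\ge1-\frac{\varepsilon}{\pi S+\varepsilon}\ge1-\frac\varepsilon d .$$
This is the first claim. The second follows from the bound $\omega\le2/\pi$ in Appendix 6.3. $\square$
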